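\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Sp}{\mathbb S}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}

\title[Global universality in several variables]{Global universality of two-layer neural networks in several variables: the activations and the weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study approximation by two-layer networks on all of $\R^d$, $d\ge2$, when the target grows as fast as the weight that measures the error. For the weights $(1+|x|)^\gamma$ we find the closure of the networks for every continuous activation. At linear growth ReLU is not universal, and an activation can beat it on even one target only if it generates a function of order $t\log t$. The activation $t_+\log t_+$ is universal in every dimension, with the approximation exponent known for ReLU on a ball. We also characterize the radial weights that admit a universal activation, and show that every Lipschitz function is within $\eps|x|$ of a finite sum of ridge functions.
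\end{abstract}

\maketitle

\section{Introduction}

A two-layer neural network with activation $\sigma\in C(\R)$ is an element of
\[
\X_\sigma^d:={\rm Span}\{x\mapsto\sigma(a\cdot x+b):a\in\R^d,\ b\in\R\}.
\]
The standard example is ${\rm ReLU}(t)=t_+=\max(t,0)$. Every such network is a \emph{ridge sum}
\begin{equation}\label{ridge}
N(x)=\sum_{i=1}^n g_i(\theta_i\cdot x),
\end{equation}
where the $\theta_i$ are pairwise non-parallel unit vectors and the \emph{profiles} $g_i$ are continuous. For a network they can be taken in $\X_\sigma^1$.

On compact sets the choice of $\sigma$ hardly matters. Extending \cite{Cy,Fu}, Leshno, Lin, Pinkus and Schocken \cite{LLPS} proved that $\X_\sigma^d$ is dense in $C(\R^d)$ unless $\sigma$ is a polynomial. We ask what replaces this criterion when one error bound has to hold on the whole space.

A \emph{weight} is a continuous nondecreasing function $w:[0,\infty)\to(0,\infty)$. Put
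\[
\Y_w^d:=\Big\{f\in C(\R^d):\ f_\infty(u):=\lim_{r\to\infty}\frac{f(ru)}{w(r)}\text{ exists uniformly on }\Sp^{d-1}\Big\},
\]
and let $\|f\|_w:=\sup_x|f(x)|/w(|x|)$ for any function $f$. For $w(r)=(1+r)^\gamma$ we write $\Y_\gamma^d$ and $\|\cdot\|_\gamma$. The space $\Y_1^d$ contains the ReLU networks of every depth. Hatano, Ikeda, Ishikawa and Sawano \cite{HIIS1} proved that $\X^1_{\rm ReLU}$ is dense in $\Y_1^1$, and treated $t_+^k$ on the line in \cite{HIIS2}. Both statements fail for $d\ge2$. Our main result identifies the activations for which density does hold.

Fix $\gamma>0$. A function has \emph{parity} $\kappa\in\{0,1\}$ if $g(-x)=(-1)^\kappa g(x)$. Call $\kappa$ \emph{resonant} if $\gamma$ is an integer and $\gamma\equiv\kappa\pmod 2$. Consider two conditions in one variable.
\begin{itemize}
\item[$({\rm A}_\kappa)$] Some $g\in\X_\sigma^1$ of parity $\kappa$ satisfies $g(t)/t^\gamma\to1$ as $t\to\infty$.
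\item[$({\rm B}_\kappa)$] Some $g\in\X_\sigma^1$ of parity $\kappa$ satisfies, for every $\lambda>0$,
\[
\lim_{t\to\infty}\Big(\frac{g(\lambda t)}{(\lambda t)^\gamma}-\frac{g(t)}{t^\gamma}\Big)=\log\lambda .
\]
\end{itemize}
The model for $({\rm B}_\kappa)$ is $t^\gamma\log t$, and $({\rm B}_\kappa)$ implies $({\rm A}_\kappa)$. Let $C_\kappa\subset C(\Sp^{d-1})$ consist of the functions of parity $\kappa$. For integer $\gamma$, let $H_\gamma\subset C(\Sp^{d-1})$ consist of the homogeneous polynomials of degree $\gamma$. Set
\[
V_\kappa:=\begin{cases}
\{0\}&\text{if $({\rm A}_\kappa)$ fails},\\
H_\gamma&\text{if $\kappa$ is resonant, $({\rm A}_\kappa)$ holds and $({\rm B}_\kappa)$ fails},\\
C_\kappa&\text{otherwise}.
\end{cases}
\]

\begin{theorem}\label{main}
Let $d\ge2$, $\gamma>0$ and $\sigma\in C(\R)$. Either $\X_\sigma^d\cap\Y_\gamma^d$ consists of polynomials, or its closure is
\[
\{f\in\Y_\gamma^d:\ f_\infty\in V_0\oplus V_1\}.
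\]
It is dense in $\Y_\gamma^d$ if and only if $({\rm A}_0)$ and $({\rm A}_1)$ hold and, when $\gamma$ is an integer, $({\rm B}_\kappa)$ holds for the resonant $\kappa$.
\end{theorem}

No growth or smoothness is assumed of $\sigma$, and the criterion is the same for all $d\ge2$. For example, $t_+^\gamma$ gives density in $\Y_\gamma^d$ exactly when $\gamma$ is not an integer. In contrast,
\[
\sigma_*(t):=t_+\log t_+\qquad(0\log0:=0)
\]
gives density in $\Y_1^d$ for every $d\ge 2$, because
\begin{equation}\label{entropy}
\sigma_*(2t)-2\sigma_*(t)=(2\log2)\,t_+,\qquad \sigma_*(t)-\sigma_*(-t)=t\log|t|.
\end{equation}
Thus one hidden layer of $\sigma_*$ approximates every deep ReLU network on all of $\R^d$. A single neuron grows too fast to lie in $\Y_1^d$, but the excess cancels between different directions.

The next theorem shows that this excess growth is unavoidable, even for one target and even if the approximants need not lie in $\Y_1^d$. For $f\in\Y_1^d$, let $\delta(f)$ be the distance in $C(\Sp^{d-1})$ from the odd part of $f_\infty$ to the linear functions.

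\begin{theorem}\label{barrier}
Let $d\ge2$ and $f\in\Y_1^d$. The distance from $f$ to $\X^d_{\rm ReLU}$ is $\delta(f)$. If a ridge sum \eqref{ridge} satisfies $\|f-N\|_1<\delta(f)$, then some linear combination $g$ of dilates $g_i(a\,\cdot)$, $a\neq0$, satisfies $g(t)\asymp t\log t$ as $t\to\infty$.
\end{theorem}

Hence no activation that is $o(|t|\log|t|)$, and no piecewise polynomial with finitely many pieces, beats ReLU on any target. None of them approximates $\max(0,x_1,x_2)$ within $1/7$.

We can also say exactly which weights admit a universal activation.

\begin{theorem}\label{weights}
For a weight $w$ and $d\ge2$, the following are equivalent.
\begin{enumerate}
\item[(i)] Every $f\in\Y_w^d$ is a $\|\cdot\|_w$-limit of ridge sums.
\item[(ii)] There is a real analytic $\sigma$ such that every $f\in\Y_w^d$ is a $\|\cdot\|_w$-limit of elements of $\X_\sigma^d$.
\item[(iii)] The weight satisfies
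\begin{align}
&\lim_{\lambda\downarrow1}\ \sup_{r>0}\frac{w(\lambda r)}{w(r)}=1,\label{W1}\\
&\sup_{R\ge1}\frac1{w(R)}\int_1^Rw(r)\frac{dr}r<\infty.\label{W2}
\end{align}
\end{enumerate}
\end{theorem}

The activation in (ii) is given by \eqref{sigmaw} and does not depend on $d$. Constant, logarithmic and exponential weights are all excluded. The same construction handles targets that have no limit at infinity.

\begin{theorem}\label{lip}
For $d\ge2$ and $\eps>0$ there are unit vectors $\theta_1,\dots,\theta_n$ with the following property. For every $1$-Lipschitz $f:\R^d\to\R$ there are continuous $g_i$, with $g_i(t)=O(|t|\log|t|)$ as $|t|\to\infty$, such that
\[
\Big|f(x)-\sum_{i=1}^ng_i(\theta_i\cdot x)\Big|\le\eps|x|\qquad(x\in\R^d).
\]
\end{theorem}

By Theorem \ref{barrier}, $O$ cannot be replaced by $o$ here.

Finally we count neurons. The elements of $\Y_1^d$ are the functions $F(\cdot,1)$ with $F$ continuous and positively $1$-homogeneous on $\R^{d+1}$. Smoothness up to infinity is therefore measured by the H\"older classes $C^s(\Sp^d)=C^{j,\alpha}(\Sp^d)$, where $s=j+\alpha$ and $0<\alpha\le1$.

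\begin{theorem}\label{rate}
Let $d\ge2$ and $0<s<(d+3)/2$. Let $f=F(\cdot,1)$ with $F$ as above and $\|F\|_{C^s(\Sp^d)}\le1$. For every $n\ge2$ there is $N\in\X^d_{\sigma_*}\cap\Y_1^d$ with at most $n$ neurons such that
\[
\|f-N\|_1\le C_{d,s}\,n^{-s/d}\log n .
\]
For $s\le1$ the logarithm can be omitted.
\end{theorem}

The exponent and the range of $s$ are those obtained for ReLU on a ball in \cite{YZ}. We do not know whether the logarithm is needed for $s>1$.

We close the introduction with related work. In several variables, the global density theorems we know for one hidden layer concern targets that are negligible compared with the weight. See \cite{Ito,vN} for $C_0(\R^d)$, and \cite{MP,CST,NS} for weighted spaces. The paper \cite{vN} also describes uniform closures for bounded activations, and \cite{WQ,NWNG} treat $L^p(\R^d)$ with two hidden layers. We use two of these results.
\begin{itemize}
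\item[(F1)] \cite[Section 3]{vN} If $\rho\in C_0(\R)\setminus\{0\}$, then every function in $C_0(\R^d)$ is a uniform limit of elements of $\X_\rho^d$.
\item[(F2)] \cite[Theorem 2.6]{NS} If $\rho\in C(\R)$ is not a polynomial and $\rho(t)=o(|t|^\gamma)$, then $\X_\rho^d$ is dense in $\{f\in\Y_\gamma^d:f_\infty=0\}$.
\end{itemize}
The parity obstruction for ReLU is a classical property of the cosine transform \cite[Section 3.5]{Sc}, familiar for networks without biases \cite{Ba}. So the first sentence of Theorem \ref{barrier} is to be expected, and the new content is the statement about arbitrary profiles. Logarithmic kernels occur in plane wave expansions \cite{GS} and in $1$-stable laws \cite{ST}. Integer exponents are also exceptional in Cram\'er--Wold theorems for regular variation \cite{BDM,BL}. Condition $({\rm B}_\kappa)$ is of de Haan's type \cite[Chapter 3]{BGT}. Isolating one ridge function by finite differences is a standard device \cite{Pi}, and the passage to the sphere in Section 5 follows \cite{Ba,YZ}.

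\section{Proof of the main theorem}

Throughout, $d\ge2$ and $\Delta_vf:=f(\cdot+v)-f$.

\begin{definition}
For functions of any number of variables, put $S_rf(x):=r^{-\gamma}f(rx)$. For integer $\gamma$ and $n\ge1$, put
\[
\Pi_n:=\prod_{0\le j<n,\ j\ne\gamma}\frac{S_2-2^{j-\gamma}}{1-2^{j-\gamma}}.
\]
\end{definition}

The operator $\Pi_n$ is a linear combination of $S_1,S_2,S_4,\dots,S_{2^n}$ whose coefficients sum to $1$. It commutes with $S_r$ and fixes the positively $\gamma$-homogeneous functions. It maps every polynomial in $t$ of degree less than $n$ to a multiple of $t^\gamma$.

\begin{lemma}\label{blow}
A function $f\in C(\R^d)$ lies in $\Y_\gamma^d$ if and only if $S_rf$ converges locally uniformly as $r\to\infty$. The limit is the $\gamma$-homogeneous extension of $f_\infty$. The distance from $f$ to $\Y_{\gamma,0}^d:=\{h\in\Y_\gamma^d:h_\infty=0\}$ is $\max|f_\infty|$.
\end{lemma}

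\begin{proof}
Both conditions say that $f$ differs from a continuous positively $\gamma$-homogeneous function by $o(|x|^\gamma)$. The distance is at least $\max|f_\infty|$ because $f\mapsto f_\infty$ is a contraction. Multiplying $f$ by cutoff functions gives the reverse inequality.
\end{proof}

The next lemma says that large profiles in different directions can cancel only through polynomials.

\begin{lemma}\label{whitney}
Let $N$ be as in \eqref{ridge}, $0<\tau<1$, $R>0$ and $M:=\sup_{|x|\le R}|N(x)|$. Then $g_i=p_i+k_i$, where the $p_i$ are polynomials of degree less than $n$ and, with $P(x):=\sum_ip_i(\theta_i\cdot x)$,
\[
\sup_{|t|\le\tau R}|k_i(t)|\le CM,\qquad \sup_{|x|\le R}|\nabla P(x)|\le CM/R .
\]
The constant depends only on $\tau$ and the directions.
\end{lemma}

\begin{proof}
By scaling, let $R=1$. Fix $i$ and put $v_i=\theta_i$. For $j\ne i$ choose $v_j$ with $\theta_j\cdot v_j=0$ and $\theta_i\cdot v_j=1$. Since $\Delta_{hv_j}$ annihilates the $j$-th term of $N$ for $j\neq i$,
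\[
\Delta_h^ng_i(t)=(\Delta_{hv_1}\cdots\Delta_{hv_n}N)(t\theta_i).
\]
This is at most $2^nM$ in absolute value when $|t|\le\tau$ and $0<h\le(1-\tau)/\sum_j|v_j|$. The modulus of smoothness of $g_i$ on $[-\tau,\tau]$ satisfies $\omega_n(lh)\le l^n\omega_n(h)$ for integers $l\ge1$, so $\omega_n(2\tau)\le CM$. Whitney's inequality \cite[Chapter 6]{DL} bounds the distance from $g_i$ to the polynomials of degree less than $n$ by $C_n\omega_n(2\tau)$. This gives $p_i$. Finally $|P|\le CM$ on $\{|x|\le\tau\}$, and all norms on the polynomials of degree less than $n$ are equivalent.
\end{proof}

\begin{lemma}\label{profile}
Let $\gamma$ be an integer, $N$ be as in \eqref{ridge}, and $h_i:=\Pi_ng_i$. For $T\ge1$,
\[
\sup_{|t|\le T}|h_i(t)-h_i(1)t^\gamma|\le C\sup_{|x|\le2^{n+1}T}|N(x)|,
\]
where $C$ depends only on $T$, $\gamma$ and the directions.
\end{lemma}

\begin{proof}
Apply Lemma \ref{whitney} with $\tau=1/2$ and $R=2^{n+1}T$. As $\Pi_np_i$ is a multiple of $t^\gamma$, the function to be estimated equals $\Pi_nk_i(t)-\Pi_nk_i(1)t^\gamma$.
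\end{proof}

Write $[t]_\kappa^z:=(\sgn t)^\kappa|t|^z$. Let $Y_\ell$ be a spherical harmonic of degree $\ell\equiv\kappa\pmod2$ on $\Sp^{d-1}$. For $z>0$ we have the classical formula
\begin{equation}\label{FH}
\begin{gathered}
\int_{\Sp^{d-1}}[\theta\cdot u]_\kappa^z\,Y_\ell(\theta)\,d\theta=\Lambda_\ell(z)Y_\ell(u),\\
\Lambda_\ell(z)=\frac{c_d\,2^{-z}\,\Gamma(z+1)}{\Gamma(\frac{z-\ell}2+1)\,\Gamma(\frac{z+\ell+d}2)},\qquad c_d>0.
\end{gathered}
\end{equation}
For $z>\ell$ it follows from the Funk--Hecke and Rodrigues formulas after $\ell$ integrations by parts, and it extends by analyticity. Thus $\Lambda_\ell(\gamma)=0$ exactly when $\ell\in\{\gamma+2,\gamma+4,\dots\}$, and these zeros are simple. Differentiation in $z$ shows that the kernel $[t]^z_\kappa\log|t|$ has the multiplier $\Lambda_\ell'(z)$.

\begin{lemma}\label{dehaan}
Let $\kappa$ be resonant and $g$ be as in $({\rm B}_\kappa)$. Then
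\[
S_rg(t)-S_rg(1)\,t^\gamma\to t^\gamma\log|t|\qquad(r\to\infty)
\]
locally uniformly on $\R$.
\end{lemma}

\begin{proof}
By parity it suffices to consider $0\le t\le T$. Put $\psi(t)=g(t)/t^\gamma-\log t$. For $t>0$ the difference of the two sides is $t^\gamma(\psi(rt)-\psi(r))$. We have $\psi(\lambda t)-\psi(t)\to0$, and the convergence is uniform for $\lambda\in[1,2]$ by the uniform convergence theorem for slowly varying functions \cite[Theorem 1.2.1]{BGT}. So for $\eps>0$ there is $r_0$ such that
\[
|\psi(rt)-\psi(r)|\le\eps(1+|\log_2t|)\qquad(r\ge r_0,\ rt\ge r_0).
\]
This bounds the difference by $C_T\eps$ on $[r_0/r,T]$. It also gives $S_rg(1)=O(\log r)$. Hence on $[0,r_0/r]$ each of $S_rg(t)$, $S_rg(1)t^\gamma$ and $t^\gamma\log t$ tends to $0$ uniformly.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Put $\mathcal Z:=\X_\sigma^d\cap\Y_\gamma^d$ and $B:=\{N_\infty:N\in\mathcal Z\}\subset C(\Sp^{d-1})$.

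\emph{Step 1: $B\subset V_0\oplus V_1$.}
The space $\mathcal Z$ is invariant under $x\mapsto-x$. So it suffices to treat $N\in\mathcal Z$ of parity $\kappa$, written as in \eqref{ridge} with $g_i\in\X_\sigma^1$ of parity $\kappa$. If $N_\infty(u)\ne0$ for some $u$, then $t\mapsto N(tu)/N_\infty(u)$ verifies $({\rm A}_\kappa)$. It remains to show that $N_\infty\in H_\gamma$ when $\kappa$ is resonant and $({\rm B}_\kappa)$ fails.

Put $h_i=\Pi_ng_i\in\X_\sigma^1$ and $\varphi_i(t)=h_i(t)/t^\gamma$. Apply Lemma \ref{profile} to $S_rN-S_{r'}N$, which tends to $0$ locally uniformly as $r,r'\to\infty$. It follows that
\[
S_rh_i(t)-\varphi_i(r)t^\gamma=t^\gamma\big(\varphi_i(r|t|)-\varphi_i(r)\big)
\]
converges locally uniformly on $\R$. The function $L_i(\lambda)=\lim_r(\varphi_i(r\lambda)-\varphi_i(r))$ is continuous on $(0,\infty)$ and satisfies $L_i(\lambda\lambda')=L_i(\lambda)+L_i(\lambda')$. Hence $L_i=\beta_i\log$ for a constant $\beta_i$. If $\beta_i\ne0$, then $h_i/\beta_i$ verifies $({\rm B}_\kappa)$. So every $\beta_i$ vanishes, and
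\[
S_r\Pi_nN(x)-\sum_i\varphi_i(r)(\theta_i\cdot x)^\gamma\to0
\]
uniformly on the sphere. Since $S_r\Pi_nN\to\Pi_nN_\infty=N_\infty$ and $H_\gamma$ is closed, $N_\infty\in H_\gamma$.

\emph{Step 2: $B$ is dense in $V_0\oplus V_1$.}
Let $\mu$ be a signed measure on $\Sp^{d-1}$ that annihilates $B$. By the Hahn--Banach theorem it suffices to show that $\mu$ annihilates each $V_\kappa$.

If $g$ verifies $({\rm A}_\kappa)$, then $g(\theta\cdot x)\in\mathcal Z$, so $\int[\theta\cdot u]_\kappa^\gamma\,d\mu(u)=0$ for all $\theta$. By \eqref{FH},
\[
\Lambda_\ell(\gamma)\int Y_\ell\,d\mu=0\qquad(\ell\equiv\kappa\bmod2).
\]
For non-resonant $\kappa$ none of these multipliers vanishes, so $\mu$ annihilates $C_\kappa$. For resonant $\kappa$ it annihilates the harmonics of parity $\kappa$ and degree at most $\gamma$, which span $H_\gamma$.

Now let $\kappa$ be resonant and let $g$ verify $({\rm B}_\kappa)$. Suppose that the finitely supported measure $\sum_ic_i\delta_{\theta_i}$ annihilates $H_\gamma$. Then $\sum_ic_i(\theta_i\cdot x)^\gamma\equiv0$. By Lemmas \ref{blow} and \ref{dehaan}, the network $\sum_ic_ig(\theta_i\cdot x)$ lies in $\mathcal Z$, with limit $\sum_ic_i(\theta_i\cdot u)^\gamma\log|\theta_i\cdot u|$. Thus
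\[
Q(\theta):=\int(\theta\cdot u)^\gamma\log|\theta\cdot u|\,d\mu(u)
\]
is annihilated by every finitely supported measure that annihilates $H_\gamma$. As $H_\gamma$ is finite-dimensional, $Q\in H_\gamma$. For $\ell\in\{\gamma+2,\gamma+4,\dots\}$ we obtain
\[
0=\int QY_\ell\,d\theta=\Lambda_\ell'(\gamma)\int Y_\ell\,d\mu .
\]
The zeros of $\Lambda_\ell$ are simple, so $\mu$ annihilates all of $C_\kappa$.

\emph{Step 3: if some $N\in\mathcal Z$ is not a polynomial, then $\Y^d_{\gamma,0}\subset\overline{\mathcal Z}$.}
Lemma \ref{blow} gives $\Delta_vN\in\Y_{\gamma,0}^d$ for all $v$. Hence each function $\rho(t)=\Delta_vN(x+tv)$ lies in $\X_\sigma^1$ and is $o(|t|^\gamma)$. If all of them were polynomials, we would have $\Delta_v^{\lceil\gamma\rceil+1}N=0$ for every $v$. Then $N$ would be a polynomial by Fr\'echet's theorem. So one such $\rho$ is not a polynomial. Since $\X_\rho^d\subset\mathcal Z$, (F2) proves the claim.

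The three steps and the distance formula of Lemma \ref{blow} give the closure. For the last assertion, note that $H_\gamma\ne C_\kappa$ because $d\ge2$. If $\mathcal Z$ consists of polynomials, it is finite-dimensional and hence not dense. This case cannot occur when $({\rm A}_\kappa)$ holds for a non-resonant $\kappa$, because the corresponding $g(x_1)\in\mathcal Z$ is not a polynomial. At least one parity is non-resonant, so the proof is complete.
\end{proof}

\begin{remark}
For $\gamma=1$ all six possibilities for $V_0\oplus V_1$ occur:
\[
\begin{array}{c|ccc}
 &V_1=\{0\}&V_1=H_1&V_1=C_1\\ \hline
V_0=\{0\}&\tanh t&t+\tanh t&t\log|t|\\
V_0=C_0&|t|&t_+&t_+\log t_+
\end{array}
\]
Softplus, GELU and SiLU have the same closure as ReLU. The convex nondecreasing activation $t_+\log(1+t_+)$ gives density.
\end{remark}

\section{Proof of Theorem \ref{barrier}}

Here $\gamma=1$. For ReLU we have $V_0\oplus V_1=C_0\oplus H_1$, so the first assertion follows from Theorem \ref{main} and Lemma \ref{blow}.

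Suppose that $\|f-N\|_1=\eps<\delta(f)$. Taking odd parts does not increase the norm, so we may assume that $f$ and all $g_i$ are odd. Apply the Hahn--Banach theorem on a sufficiently dense finite subset $\{u_j\}$ of the sphere. It gives numbers $\mu_j$ with
\[
\sum_j|\mu_j|\le1,\qquad\sum_j\mu_ju_j=0,\qquad\sum_j\mu_jf_\infty(u_j)>\eps .
\]
For a function $G$ put $b_G(s):=e^{-s}\sum_j\mu_jG(e^su_j)$. Then $b_N$ is bounded on $[0,\infty)$ and $\liminf_{s\to\infty}b_N(s)>0$. The function $b_{\Pi_nN}$ is a combination of the translates $b_N(\cdot+l\log2)$, $0\le l\le n$, with coefficients summing to $1$. Therefore
\begin{equation}\label{mean}
\int_0^Tb_{\Pi_nN}(s)\,ds=\int_0^Tb_N(s)\,ds+O(1)\asymp T\qquad(T\to\infty).
\end{equation}

Write $h_i(t)=\Pi_ng_i(t)=t\,\phi_i(\log|t|)$ and $c_{ij}=\theta_i\cdot u_j$. Since $\sum_j\mu_jc_{ij}=0$,
\[
b_{\Pi_nN}(s)=\sum_{i,j:\,c_{ij}\ne0}\mu_jc_{ij}\big(\phi_i(s+\log|c_{ij}|)-\phi_i(s)\big).
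\]
The family $\{S_rN\}_{r\ge1}$ is locally uniformly bounded. By Lemma \ref{profile}, $\phi_i(s+a)-\phi_i(s)$ is therefore bounded for $s\ge0$ and $a$ in a compact set. Hence
\[
\int_0^T\big(\phi_i(s+a)-\phi_i(s)\big)ds=\int_T^{T+a}\phi_i-\int_0^a\phi_i=a\,\phi_i(T)+O(1).
\]
Now \eqref{mean} says that $g:=\sum_{i,j}\mu_jc_{ij}\log|c_{ij}|\,h_i$ satisfies $e^{-T}g(e^T)\asymp T$. \qed

\begin{remark}
The odd part of $f=\max(0,x_1,x_2)$ takes the values $\frac12,\frac12,-\frac12$ at the vectors $e_1,e_2,-e_1-e_2$, whose sum is zero. Hence $\delta(f)\ge1/(4+2\sqrt2)>1/7$.
\end{remark}

\section{Proofs of Theorems \ref{weights} and \ref{lip}}

The positive statements use the fact that dilations do not change directions. We approximate at one scale, and then sum over infinitely many scales with the same finite set of directions. Put $\rho(t):=(1+t)e^{-t^2}$, and let $\rho_m$ be $\rho$ minus its Taylor polynomial of degree $m-1$ at $0$.

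\begin{lemma}\label{onescale}
Let $m\ge1$, $\eps>0$ and $F\in C_c^\infty(\R^d\setminus\{0\})$. There is a finite sum
\begin{equation}\label{twoforms}
N(x)=\sum_ic_i\rho(a_i\cdot x)=\sum_ic_i\rho_m(a_i\cdot x)
\end{equation}
such that $|F(x)-N(x)|\le\eps\min(1,|x|^m)$ for all $x$.
\end{lemma}

\begin{proof}
Let $E={\rm Span}\{\rho(a\cdot x):a\in\R^d\}$. Let $\overline E$ be its closure in the space $C_b^m(\R^d)$ of functions with bounded continuous derivatives up to order $m$.

In the Schwartz space $\mathcal S(\R)$, the closed span of the functions $\rho(a\,\cdot)$, $a\ne0$, contains $e^{-bt^2}$ and $te^{-bt^2}$ for $b>0$. It also contains their derivatives in $b$, and hence all Hermite functions. So it is all of $\mathcal S(\R)$. Thus $\overline E$ contains the constants and all ridge sums with Schwartz profiles.

By (F1), any $G\in C_c^\infty(\R^d)$ is a uniform limit of some $G_j\in\X_\rho^d$. For $\psi\in C_c^\infty(\R^d)$, the function $\psi*G_j$ is a constant plus a ridge sum with Schwartz profiles, and $\psi*G_j\to\psi*G$ in $C_b^m$. Letting $\psi$ run through an approximate identity, we get $C_c^\infty(\R^d)\subset\overline E$.

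Let $J$ assign to a function its Taylor polynomial of degree $m-1$ at $0$. Then $J(E)$ is dense in the finite-dimensional space of such polynomials, so $J|_E$ has a linear right inverse $L$. Take $N_j\in E$ with $N_j\to F$ in $C_b^m$. Since $JF=0$, the functions $N_j-LJN_j\in E$ also tend to $F$, and $J$ annihilates them. The latter fact gives the second equality in \eqref{twoforms}, and Taylor's theorem gives the estimate for large $j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{weights}]
Clearly (ii) implies (i).

\emph{(iii) implies (ii).} By \eqref{W1} there is $\beta>0$ with $w(s)\le2(s/r)^\beta w(r)$ for $s\ge r>0$. Fix an integer $m>\beta$. Together with \eqref{W2} this yields
\begin{equation}\label{sum}
\int_1^\infty w(s)\min\big(1,(r/s)^m\big)\frac{ds}s\le Cw(r)\qquad(r\ge0).
\end{equation}
Put $UF(x):=\int_1^\infty w(s)F(x/s)\,ds/s$, and define
\begin{equation}\label{sigmaw}
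\sigma(t):=\int_1^\infty w(s)\,\rho_m(t/s)\,\frac{ds}s .
\end{equation}
The integral converges locally uniformly for complex $t$, so $\sigma$ is entire. For $F$ and $N$ as in Lemma \ref{onescale}, we have $UN(x)=\sum_ic_i\sigma(a_i\cdot x)$, and $\|UF-UN\|_w\le C\eps$ by \eqref{sum}. So every such $UF$ is a limit of networks.

By dominated convergence,
\[
\sigma^{(m)}(t)=\int_1^\infty w(s)s^{-m}\rho^{(m)}(t/s)\frac{ds}s
\]
lies in $C_0(\R)$. It is nonzero at $0$, because no Taylor coefficient of $\rho$ vanishes. Hence $\Delta_b^m\sigma\in C_0(\R)\setminus\{0\}$ for small $b>0$. By (F1) and $w\ge w(0)$, every function in $C_c(\R^d)$ is a limit of networks.

Let $f\in\Y_w^d$ and $0<\eps<1$. Choose $h\in C^\infty(\Sp^{d-1})$ within $\eps$ of $f_\infty$. Choose $\lambda>1$ with $w(r/\lambda)\ge(1-\eps)w(r)$ for all $r$, and $0\le\chi\in C_c^\infty((1,\lambda))$ with $\int\chi(r)\,dr/r=1$. Put $F(ru)=\chi(r)h(u)$. For $r\ge\lambda$, the value $UF(ru)$ is $h(u)$ times an average of $w$ over $[r/\lambda,r]$. Thus $|f-UF|\le C_f\,\eps\, w(|x|)$ outside a compact set. So $f-UF$ is within $C_f\eps$ of $C_c(\R^d)$, which proves (ii).

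\emph{(i) implies \eqref{W1}.} A ridge sum restricts to a ridge sum on the $(x_1,x_2)$-plane, and we work in that plane. Write $u(\alpha)=(\cos\alpha,\sin\alpha)$.

For $0<\eps<1$ take $N$ as in \eqref{ridge} with $|N(x)-w(|x|)|\le\eps w(|x|)$. Let $\chi$ be a smooth probability density on a closed arc that contains none of the points $\pm\theta_i$. On this arc $|\theta_i\cdot u(\alpha)|\le\tau$ for some $\tau<1$, and each map $\alpha\mapsto\theta_i\cdot u(\alpha)$ is a diffeomorphism onto its image. Put
\[
A(r):=\int N(ru(\alpha))\chi(\alpha)\,d\alpha,\qquad\text{so that}\quad|A(r)-w(r)|\le\eps w(r).
\]
Fix $R>0$ and apply Lemma \ref{whitney}, where $M\le2w(R)$. A change of variables gives
\[
A(r)=\int P(ru(\alpha))\chi(\alpha)\,d\alpha+\sum_i\int k_i(t)\,\psi_i(t/r)\,\frac{dt}r .
\]
Here the $\psi_i$ are smooth, supported in $[-\tau,\tau]$, and independent of $R$. Hence $|A'(r)|\le Cw(R)/r$ for $0<r\le R$. It follows that
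\[
1-\frac{w(R/\lambda)}{w(R)}\le2\eps+C\log\lambda\qquad(\lambda>1),
\]
with $C$ independent of $R$ and $\lambda$. Letting $\lambda\downarrow1$ and then $\eps\downarrow0$ proves \eqref{W1}.

\emph{(i) implies \eqref{W2}.} Take a ridge sum $N$ within $1/4$ of the function $w(|x|)(x_1^2-x_2^2)/\max(1,|x|^2)$, and restrict it to the plane. Then
\[
D(r):=\frac1\pi\int_0^{2\pi}N(ru(\alpha))\cos2\alpha\,d\alpha\ge\frac{w(r)}2\qquad(r\ge1).
\]
For $R\ge1$ apply Lemma \ref{whitney} with radius $2R$ and $\tau=1/2$. By \eqref{W1}, $M\le2w(2R)\le Cw(R)$. We estimate each contribution to $\int_1^RD(r)\,dr/r$.

The polynomial contributes at most $CM$, since $|P(x)-P(0)|\le CM|x|/R$ for $|x|\le R$. For $k_i$, put $c=\theta_i\cdot u(\alpha)$. The integral of $\cos2\alpha$ over any half circle vanishes, so we may replace $k_i(rc)$ by $k_i(rc)-k_i(r\sgn c)$. By the dilation invariance of $dr/r$,
\[
\Big|\int_1^R\big(k_i(rc)-k_i(r\sgn c)\big)\frac{dr}r\Big|\le CM\log\frac1{|c|},
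\]
and the right side is integrable in $\alpha$. Hence $\int_1^RD(r)\,dr/r\le Cw(R)$, which gives \eqref{W2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lip}]
We may assume $f(0)=0$. Take a smooth $\chi$ supported in $\{1/2\le|x|\le2\}$ with $\sum_{k\in\mathbb Z}\chi(2^{-k}x)=1$ for $x\ne0$. Then
\[
f(x)=\sum_{k\in\mathbb Z}2^kF_k(2^{-k}x),\qquad F_k(x):=2^{-k}f(2^kx)\chi(x).
\]
As $f$ and $k$ vary, the $F_k$ are uniformly bounded and uniformly Lipschitz. By the Arzel\`a--Ascoli theorem they have a finite uniform $\eps$-net of smooth functions supported in $\{1/4\le|x|\le4\}$. Apply Lemma \ref{onescale} with $m=2$ to each element of the net. We obtain a finite list of sums \eqref{twoforms}, independent of $f$, from which we can choose $N_k$ with
\[
|F_k(x)-N_k(x)|\le17\eps\min(1,|x|^2).
\]
Then $N(x):=\sum_k2^kN_k(2^{-k}x)$ satisfies
\[
|f(x)-N(x)|\le17\eps\sum_k\min(2^k,2^{-k}|x|^2)\le68\eps|x| .
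\]
Only the finitely many directions in the list occur. To collect the terms by direction, write $N_k$ with $\rho$ for $k<0$ and with $\rho_2$ for $k\ge0$, and assign constants to any direction. Since $\rho$ is bounded and $|\rho_2(t)|\le C\min(|t|,t^2)$, the series for each profile is dominated by
\[
C\sum_{k<0}2^k+C\sum_{k\ge0}\min(|t|,2^{-k}t^2).
\]
So it converges locally uniformly and is $O(|t|\log|t|)$. It remains to replace $\eps$ by $\eps/68$.
\end{proof}

\section{Proof of Theorem \ref{rate}}

Put $\eta(t)=t\log|t|$. On $\Sp^k$, $k\ge1$, put $\eps_n:=n^{-(k+3)/(2k)}$. We use Siegel's theorem on zonoids \cite[Theorem 1]{Si}: for each probability measure $\mu$ on $\Sp^k$ there is a probability measure $\nu$ with at most $n$ atoms such that
\begin{equation}\label{siegel}
E(y):=\int|\theta\cdot y|\,d(\mu-\nu)(\theta)\quad\text{satisfies}\quad|E(y)|\le C_k\eps_n|y| .
\end{equation}
A truncated Hilbert transform carries this estimate over to $\eta$. By a \emph{homogeneous network} we mean a positively $1$-homogeneous element of $\X_{\sigma_*}^{k+1}$. By \eqref{entropy}, each of $t$, $|t|$ and $\eta(t)$ costs at most four neurons.

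\begin{lemma}\label{discrete}
Let $\mu$ be a signed measure on $\Sp^k$ of total variation at most $1$ with $\int\theta\,d\mu=0$. For $n\ge2$ there is a homogeneous network $G$ with at most $C_kn$ neurons such that
\[
\Big|\int\eta(\theta\cdot u)\,d\mu(\theta)-G(u)\Big|\le C_k\eps_n\log n\qquad(u\in\Sp^k).
\]
\end{lemma}

\begin{proof}
Put $c=(k+1)^{-1/2}$ and $a_0=c^2/2$. First consider instead a probability measure $\mu$ on a cap $\{\theta\cdot e\ge c\}$, where $|e|=1$. Take $\nu$ from \eqref{siegel}. The function of $\theta$ given by
\[
\sum_{j=1}^{k+1}\big(|\theta\cdot(e+ce_j)|+|\theta\cdot(e-ce_j)|-2|\theta\cdot e|\big)=2\sum_{j=1}^{k+1}\big(c|\theta\cdot e_j|-|\theta\cdot e|\big)_+
\]
vanishes on the cap and is at least $c^2$ where $|\theta\cdot e|\le a_0$. So $\nu\{|\theta\cdot e|\le a_0\}\le C\eps_n$. Delete these atoms, and replace $\theta$ by $-\theta$ where necessary. Now both measures live on $\{\theta\cdot e\ge a_0\}$, the function $E$ is $2$-Lipschitz, and \eqref{siegel} holds with a larger constant. For $|y-e|\le a_0$ we have $E(y)=y\cdot\int\theta\,d(\mu-\nu)$, whence
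\begin{equation}\label{bary}
\Big|\int\theta\,d(\mu-\nu)\Big|\le C\eps_n .
\end{equation}
For $|t|\le1$ and $a\ge a_0$, direct integration gives
\[
\int_0^{1/a_0}\big(|t+ra|-|t-ra|\big)\frac{dr}r=2t\Big(1+\log\frac a{a_0}\Big)-2\eta(t).
\]
Put $t=\theta\cdot u$ and $a=\theta\cdot e$, and integrate against $\mu-\nu$. The first term on the right becomes linear in $u$. On the left, $|E(u+re)-E(u-re)|\le C\min(r,\eps_n)$. Thus there is a linear function $L$ with
\begin{equation}\label{etaerr}
\Big|\int\eta(\theta\cdot u)\,d(\mu-\nu)(\theta)-L(u)\Big|\le C\eps_n\log n\qquad(u\in\Sp^k).
\end{equation}

The caps with $e=\pm e_j$ cover $\Sp^k$. So the measure in the lemma is a combination of at most $4(k+1)$ such probability measures, with coefficients in $[-1,1]$. Adding, we get \eqref{bary} and \eqref{etaerr} for a signed $\nu$ with at most $Cn$ atoms. In particular $v:=\int\theta\,d\nu$ satisfies $|v|\le C\eps_n$, so $|\eta(v\cdot u)|\le C\eps_n\log n$. Take
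\[
G(y):=\int\eta(\theta\cdot y)\,d\nu(\theta)-\eta(v\cdot y)+L(y).
\]
It is homogeneous because $\eta(\lambda t)=\lambda\eta(t)+(\lambda\log\lambda)t$ for $\lambda>0$.
\end{proof}

\begin{lemma}\label{sphere}
Let $0<s<(k+3)/2$, $n\ge2$ and $\|F\|_{C^s(\Sp^k)}\le1$. There is a homogeneous network with at most $Cn$ neurons whose uniform distance from $F$ on $\Sp^k$ is at most $Cn^{-s/k}$ if $F$ is even, and at most $Cn^{-s/k}\log n$ if $F$ is odd.
\end{lemma}

\begin{proof}
Jackson's theorem on the sphere \cite[Chapter 4]{DX} gives polynomials $P_j$ of degree at most $2^j$ with $|F-P_j|\le C2^{-js}$. We may take them of the same parity as $F$. Apply \eqref{FH} in dimension $k+1$. The reflection and Stirling formulas give
\[
|\Lambda_\ell(1)|\asymp(1+\ell)^{-\frac{k+3}2}\quad(\ell\text{ even}),\qquad|\Lambda'_\ell(1)|\asymp\ell^{-\frac{k+3}2}\quad(\ell\ge3\text{ odd}).
\]
In the even case we can therefore write $P_J(u)=\int|\theta\cdot u|\,q(\theta)\,d\theta$. In the odd case $P_J(u)$ is a linear function plus $\int\eta(\theta\cdot u)q(\theta)\,d\theta$, where $q$ has no harmonics of degree $1$. Using $P_J=P_0+\sum_{j=1}^J(P_j-P_{j-1})$, we find in both cases
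\[
\|q\|_{L^1}\le C\|q\|_{L^2}\le C\sum_{j=0}^J2^{j(\frac{k+3}2-s)}\le C2^{J(\frac{k+3}2-s)}.
\]
Choose $2^J\asymp n^{1/k}$, so that $\eps_n\|q\|_{L^1}\le Cn^{-s/k}$. In the even case apply \eqref{siegel} to the positive and negative parts of $q\,d\theta$. In the odd case apply Lemma \ref{discrete}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rate}]
It suffices to use $Cn$ neurons. If $G$ is a homogeneous network on $\R^{d+1}$, then $G(\cdot,1)\in\X^d_{\sigma_*}\cap\Y_1^d$ and
\[
\|F(\cdot,1)-G(\cdot,1)\|_1\le\max_{\Sp^d}|F-G| .
\]
Lemma \ref{sphere} with $k=d$, applied to the even and odd parts of $F$, proves the first assertion.

Let $s\le1$, and let $h$ be the odd part of $F(\cdot,0)$ on $\R^d$. Lemma \ref{sphere} with $k=d-1$ approximates $h$ in $\|\cdot\|_1$ within $Cn^{-s/(d-1)}\log n\le Cn^{-s/d}$. Since $s\le1$, the function $F(x,x_{d+1})-h(x)$ is bounded in $C^s(\Sp^d)$. It is even on the equator. Its restriction to the upper hemisphere therefore has an even extension that is bounded in $C^s(\Sp^d)$. The even case of Lemma \ref{sphere} now approximates $f-h$ within $Cn^{-s/d}$.
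\end{proof}

\begin{thebibliography}{99}

\bibitem{Ba} F. Bach, Breaking the curse of dimensionality with convex neural networks, J. Mach. Learn. Res. 18 (2017).

\bibitem{BDM} B. Basrak, R. A. Davis and T. Mikosch, A characterization of multivariate regular variation, Ann. Appl. Probab. 12 (2002).

\bibitem{BGT} N. H. Bingham, C. M. Goldie and J. L. Teugels, \emph{Regular Variation}, Cambridge Univ. Press, 1987.

\bibitem{BL} J. Boman and F. Lindskog, Support theorems for the Radon transform and Cram\'er--Wold theorems, arXiv:0802.4373.

\bibitem{CST} C. Cuchiero, P. Schmocker and J. Teichmann, Global universal approximation of functional input maps on weighted spaces, arXiv:2306.03303.

\bibitem{Cy} G. Cybenko, Approximation by superpositions of a sigmoidal function, Math. Control Signals Systems 2 (1989).

\bibitem{DX} F. Dai and Y. Xu, \emph{Approximation Theory and Harmonic Analysis on Spheres and Balls}, Springer, 2013.

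\bibitem{DL} R. A. DeVore and G. G. Lorentz, \emph{Constructive Approximation}, Springer, 1993.

\bibitem{Fu} K. Funahashi, On the approximate realization of continuous mappings by neural networks, Neural Networks 2 (1989).

\bibitem{GS} I. M. Gel'fand and G. E. Shilov, \emph{Generalized Functions}, Vol. 1, Academic Press, 1964.

\bibitem{HIIS1} N. Hatano, M. Ikeda, I. Ishikawa and Y. Sawano, A global universality of two-layer neural networks with ReLU activations, arXiv:2011.10225.

\bibitem{HIIS2} N. Hatano, M. Ikeda, I. Ishikawa and Y. Sawano, Global universality of the two-layer neural network with the $k$-rectified linear unit, arXiv:2212.13713.

\bibitem{Ito} Y. Ito, Approximation of continuous functions on $\R^d$ by linear combinations of shifted rotations of a sigmoid function with and without scaling, Neural Networks 5 (1992).

\bibitem{LLPS} M. Leshno, V. Ya. Lin, A. Pinkus and S. Schocken, Multilayer feedforward networks with a nonpolynomial activation function can approximate any function, Neural Networks 6 (1993).

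\bibitem{MP} H. Mhaskar and T. Poggio, Deep vs. shallow networks: an approximation theory perspective, arXiv:1608.03287.

\bibitem{NS} A. Neufeld and P. Schmocker, Universal approximation results for neural networks with non-polynomial activation function over non-compact domains, arXiv:2410.14759.

\bibitem{NWNG} H. D. Nguyen, J. Westerhout, T. Nguyen and X. Guo, Whole-space approximation and regression with ReLU networks, arXiv:2612.13351.

\bibitem{vN} T. D. H. van Nuland, Noncompact uniform universal approximation, Neural Networks 173 (2024), 106181.

\bibitem{Pi} A. Pinkus, \emph{Ridge Functions}, Cambridge Univ. Press, 2015.

\bibitem{ST} G. Samorodnitsky and M. S. Taqqu, \emph{Stable Non-Gaussian Random Processes}, Chapman \& Hall, 1994.

\bibitem{Sc} R. Schneider, \emph{Convex Bodies: The Brunn--Minkowski Theory}, 2nd ed., Cambridge Univ. Press, 2014.

\bibitem{Si} J. W. Siegel, Optimal approximation of zonoids and uniform approximation by shallow neural networks, arXiv:2307.15285.

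\bibitem{WQ} M.-X. Wang and Y. Qu, Approximation capabilities of neural networks on unbounded domains, arXiv:1910.09293.

\bibitem{YZ} Y. Yang and D.-X. Zhou, Optimal rates of approximation by shallow ReLU$^k$ neural networks and applications to nonparametric regression, arXiv:2304.01561.

\end{thebibliography}

\end{document}
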